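\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Revenue Cost of Pareto-Optimality\\ with Value-Maximizing Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A value bidder wants the most valuable package that he can get at a price not
exceeding its value. Fadaei and Bichler gave a truthful and Pareto-optimal
auction for such bidders, which may earn only $1/n$ of the optimal revenue with
$n$ bidders. We prove that this loss is unavoidable when there are at least
$n(n+1)$ identical units or at least $2n-1$ distinct items. In these markets
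the best revenue ratio of a truthful, individually rational and Pareto-optimal
mechanism is exactly $1/n$, and lotteries over such mechanisms do no better.
The bound holds for bidders who ask for at most two packages, and it assumes
neither anonymity, nor non-bossiness, nor a limit on computation. It does need
Pareto-optimality at profiles in which additional units can be worthless to a
bidder. For identical units we construct a deterministic truthful auction with
ratio $\Omega(1/\log n)$ that is Pareto-optimal whenever all valuations are
strictly increasing. This auction also shows that the bound of $1/n$ stated by
Fadaei and Bichler for all deterministic truthful mechanisms does not hold in
that generality.
\end{abstract}

\section{Introduction}

Many buyers bid with money that is not their own. An advertising agency or the
bidding team of a telecom operator is told how much each package may cost, and
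is then judged by what it acquires. \citet{FB} call such buyers \emph{value
bidders}: the value of a package is both the bidder's objective and the most he
can pay for it.

Their paper examines two goals for truthful auctions. The first is
Pareto-optimality, which they reach with a greedy mechanism, the \emph{PO
auction}. This auction can sell everything to one bidder when $n$ bidders would
each have paid almost as much for a single unit. The second goal is revenue.
Here they state that no deterministic truthful mechanism guarantees more than
$1/n$ of the optimum, and they give a randomized mechanism that earns an
$\Omega(1/\sqrt m)$ fraction with $m$ items. That mechanism can leave wanted
items unsold.

A public seller may need both goals, since it is hard to defend withholding a
license that a bidder is ready to pay for. In this paper we ask how far the
revenue of the PO auction can be improved without losing its other properties.
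There are reasons to expect an improvement. With single-minded bidders the
revenue-maximizing auction is itself truthful and Pareto-optimal. With more
general bidders a mechanism can randomize, and it can let the reports of losers
decide conflicts among winners. We show that in large markets neither device
helps as long as truthfulness and Pareto-optimality hold for every outcome of
the random choices.

\subsection{Our results}

All mechanisms in this paper are individually rational. Our main result
determines the optimal ratio.

\medskip\noindent\textbf{Theorem.} \emph{Consider $n\ge2$ value bidders and
either $m\ge n(n+1)$ identical units or $m\ge 2n-1$ distinct items. The best
revenue ratio of a universally truthful and ex post Pareto-optimal mechanism is
exactly $1/n$. A deterministic mechanism attains it, and the impossibility
holds even if every bidder asks for at most two nested packages.}\medskip

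For distinct items it follows that the best ratio is $\Theta(1/\min\{n,m\})$
for all $n$ and $m$. When $n\ge m$, Pareto-optimality therefore lowers the
guarantee of universally truthful mechanisms from $\Omega(1/\sqrt m)$ to
$\Theta(1/m)$.

The proof has two parts. We first show that a strategy-proof and efficient rule
which sees only ordinal requests must give everything to one bidder, at a
profile where all bidders could be served. We then show that a mechanism for
value bidders induces such a rule at almost all points of a fine grid of
values.

The deterministic case of our theorem would follow from Theorem~8 of
\citet{FB}, which states the bound $1/n$ without assuming Pareto-optimality.
Our second result is a counterexample to that statement for every $n\ge47$, so
we do not use it.

\medskip\noindent\textbf{Theorem.} \emph{For $n\ge3$ value bidders and any
number of identical units there is a deterministic truthful mechanism with
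revenue ratio at least $1/(8\lfloor\log_2(n-1)\rfloor+6)$. It always allocates
all units, and its outcome is Pareto-optimal whenever all valuations are
strictly increasing.}\medskip

With identical units, the obligation to sell everything thus costs at most a
logarithmic factor. The factor $n$ comes from the obligation to pass on units
that their holder does not need.

\subsection{Related literature}

The model is due to \citet{FB}, whose results we cite by their numbers in the
arXiv version. \citet{WCNT} independently study value maximizers who break ties
in favor of lower prices. They give a family of truthful greedy mechanisms for
unrestricted valuations and show that this family has approximation factor
$\Theta(n)$. Our bound covers every Pareto-optimal mechanism, greedy or not.

A value bidder who pays his bid cannot overstate the value of the package he
wins. This links the model to the auctions with verification of \citet{FKV}.
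They obtain a universally truthful $O(\sqrt m)$-approximation. Without assuming
Pareto-optimality, they prove lower bounds of $2$ for deterministic and $5/4$
for universally truthful mechanisms, and larger bounds for priority algorithms.
For quasi-linear bidders with private budgets, \citet{DLN} show that
truthfulness and Pareto-optimality are incompatible in deterministic multi-unit
auctions.

Dictatorship theorems for the allocation of packages without money usually
assume non-bossiness or group strategy-proofness
\citep{Papai,EK,Hatfield,BM}. Non-bossiness forbids a bidder to change the
packages of others while keeping his own. \citet{Momi} needs no such assumption
in exchange economies with several divisible goods. These theorems do not cover
our problem, because value bidders cannot make every misreport, and because in
a multi-unit market there is only one good. We are not aware of an earlier
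bound that exploits Pareto-optimality for randomized mechanisms with value
bidders.

We borrow several ideas. The manipulation in which a bidder hides his second
choice appears in \citet{DG} and \citet{FB}. Our passage from values to ordinal
requests is an elementary relative of the Ramsey argument of \citet{MSM},
combined with the averaging principle of \citet{Yao}. The auction of
Section~\ref{sec:lots} computes each bidder's price from order statistics of
the other bids, as competitive auctions do \citep{GHKSW}. It gives unsold units
to a fixed bidder, who plays the role of the sink agent in budget-balanced
mechanisms \citep{NS}.

\subsection{Paper structure}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:po} attains the
ratio $1/n$ for all valuations, including those with ties.
Section~\ref{sec:ordinal} proves the ordinal result, and
Section~\ref{sec:main} derives the main theorem from it.
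Section~\ref{sec:lots} presents the auction with a logarithmic ratio, and
Section~\ref{sec:concl} lists the questions that remain.

\section{Preliminaries and notations}\label{sec:prelim}

There are bidders $I=\{1,\dots,n\}$ and $m$ objects. In a \emph{combinatorial
market} a package is a set of items. In a \emph{multi-unit market} a package is
a number of units, the empty package is $0$, and $S\subseteq S'$ means
$S\le S'$. In both cases $J$ denotes the package of all objects.

A list of packages is \emph{compatible} if they can be handed out at the same
time, that is, if they are pairwise disjoint or sum to at most $m$. Two
packages that are not compatible \emph{conflict}. An allocation is a compatible
list $a=(a_1,\dots,a_n)$. Bidder $i$ \emph{obtains} $S$ if $S\subseteq a_i$.

A valuation $v_i$ is a non-decreasing function on packages with
$v_i(\emptyset)=0$. A bidder who receives $a_i$ and pays $p_i$ has utility
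$v_i(a_i)$ if $p_i\le v_i(a_i)$, and $-\infty$ otherwise. A deterministic
mechanism maps reported valuations to an allocation and payments. We always
require \emph{individual rationality}: nobody pays more than his reported value
for his package. The mechanism is \emph{truthful} if no bidder can ever raise
his utility by a misreport.

\begin{definition}
An allocation with payments is \emph{Pareto-optimal} if no other allocation
with payments gives every bidder at least the same utility and the seller at
least the same revenue, with a strict gain for one of them. A deterministic
mechanism is Pareto-optimal if its outcome is always Pareto-optimal for the
reported valuations. A randomized mechanism is \emph{universally truthful and
ex post Pareto-optimal} if it is a probability distribution over deterministic
mechanisms that are truthful and Pareto-optimal.
\end{definition}

The optimal revenue is $\OPT(v)=\max_a\sum_i v_i(a_i)$. The \emph{revenue
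ratio} of a mechanism is the largest $\alpha$ such that its expected revenue is
at least $\alpha\,\OPT(v)$ at every profile $v$.

To break ties we attach a bidder's index to a number. Such pairs $(x,i)$ are
called \emph{scores} and are compared lexicographically. Scores of different
bidders are never equal.

\section{A truthful and Pareto-optimal mechanism}\label{sec:po}

Theorem~1 of \citet{FB} assumes that a bidder gives different values to the
packages he demands. The following version of their auction removes this
assumption. It follows the same greedy principle as the PO auction and the
mechanisms of \citet{WCNT}, and we include it to show that our bound is tight.

\begin{definition}[Lexicographic auction]
For an allocation $a$ let $K(a)=\{(v_i(a_i),i):i\in I\}$. Say that $a$
\emph{beats} $b$ if the largest score in the symmetric difference of $K(a)$ and
$K(b)$ lies in $K(a)$. Choose an allocation that no allocation beats, and
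charge each bidder his reported value for his package.
\end{definition}

Such an allocation exists, because the comparison is the lexicographic order on
lists of scores sorted in decreasing order.

\begin{theorem}\label{thm:lex}
In multi-unit and combinatorial markets the lexicographic auction is truthful
and Pareto-optimal, and its revenue ratio is at least $1/\min\{n,m\}$.
\end{theorem}

\begin{proof}
Let $a$ be the allocation chosen at $v$. Some bidder pays $\max_i v_i(J)$, and
any allocation has at most $\min\{n,m\}$ non-empty packages. This gives the
ratio.

An allocation that is at least as good as $a$ for all bidders and better for
one would beat $a$. Hence a Pareto improvement leaves every value unchanged.
It cannot raise the revenue either, since everybody already pays his value.

Suppose that bidder $i$ gains by reporting $v_i'$, which leads to the
allocation $b$. Then $v_i'(b_i)\le v_i(b_i)$ and $v_i(a_i)<v_i(b_i)$. At the
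true profile the score $\kappa=(v_i(b_i),i)$ lies in $K(b)\setminus K(a)$. As
$b$ does not beat $a$, the largest score $\lambda$ in the symmetric difference
lies in $K(a)$ and exceeds $\kappa$. Let $a'$ be $a$ with the package of $i$
removed. At the reported profile the scores of $i$ in $a'$ and in $b$ are at
most $\kappa$, and the scores of the others are unchanged. So $\lambda$ is the
largest score on which $a'$ and $b$ differ. Thus $a'$ beats $b$ at the reported
profile, a contradiction.
\end{proof}

\section{Deterministic rules for ordinal requests}\label{sec:ordinal}

In this section there are no values and no payments. A \emph{request} is a list
$[S]$ or $[S,S']$ of non-empty packages with $S\subseteq S'$. The \emph{rank}
of a package under a request is the number of entries of the list that it
contains. The rank of a bidder is the rank of his package under his request.

A \emph{rule} maps each profile of requests to an allocation. It is
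\emph{strategy-proof} if no bidder can get a package of higher rank, measured
by his true request, by submitting another request. It is \emph{efficient} if
no allocation ever raises the rank of one bidder without lowering that of
another. We use strategy-proofness only through the following standard
consequence, an ordinal form of the monotonicity in \citet{FKV}.

\begin{lemma}\label{lem:menu}
Fix a strategy-proof rule and the requests of all bidders other than $i$. If
$i$ obtains $S$ with some request, then he obtains $S$ with every request that
lists $S$.
\end{lemma}

\begin{proof}
Let $S$ be the $k$th entry of his request. By a misreport he can get rank at
least $k$, so he has rank at least $k$ when truthful. The entries are nested,
so his package contains $S$.
\end{proof}

\subsection{Ladders}

Without non-bossiness, a change in one request can alter the packages of all
other bidders. We therefore use packages for which one bidder's success leaves
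very few possibilities for the others. Each bidder $i$ has a small package
$T_i$ and a big package $B_i$. A third package $W_i$ shuts out the big packages
of the bidders before $i$ but leaves room for $B_i$.

\begin{definition}[Ladder]
A \emph{ladder} consists of non-empty packages $T_1,\dots,T_n$,
$B_1,\dots,B_n$ and $W_2,\dots,W_n$ with the following properties, where
$W_1=\emptyset$.
\begin{itemize}
\item[(L1)] $T_i\subseteq B_i$ for all $i$, and $B_i$ conflicts with $B_j$ for
all $i\ne j$.
\item[(L2)] For all $e<i$ we have $W_i\subseteq B_e$, and $W_i$ conflicts with
$B_e$.
\item[(L3)] For all $i$ the packages $B_i,W_i,T_{i+1},\dots,T_n$ are
compatible.
\end{itemize}
\end{definition}

By (L1) and (L3) for $i=1$, the packages $T_1,\dots,T_n$ are compatible.

\begin{lemma}\label{lem:ladder}
Let $n\ge2$. A ladder exists in every multi-unit market with $m\ge n(n+1)$ and
in every combinatorial market with $m\ge2n-1$.
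\end{lemma}

\begin{proof}
In the multi-unit market put $B_0=m$ and
\[
T_i=1,\qquad B_i=B_{i-1}-(n-i+1),\qquad W_i=m-B_{i-1}+1\quad(\text{the last for }i\ge2).
\]
The $B_i$ decrease strictly and $B_n=m-n(n+1)/2\ge m/2$, which gives (L1). For
$e<i$ we have $B_e\ge B_{i-1}$, so $W_i+B_e\ge m+1$. Moreover $2B_{i-1}\ge m+1$
gives $W_i\le B_{i-1}\le B_e$. This is (L2). Finally $B_i+W_i+(n-i)$ equals $m$
for $i\ge2$ and $m-1$ for $i=1$, which is (L3).

In the combinatorial market choose distinct items $t_1,\dots,t_n$ and
$w_2,\dots,w_n$, and put
\[
T_i=\{t_i\},\qquad B_i=\{t_1,t_i\}\cup\{w_j:j>i\},\qquad W_i=\{w_i\}.
\]
Every $B_i$ contains $t_1$ and $t_i$, and $B_e$ contains $w_i$ for $e<i$. This
gives (L1) and (L2). Property (L3) holds because $B_i$ contains neither $w_i$
nor any $t_j$ with $j>i$.
\end{proof}

\begin{example}
With three bidders and twelve units the big packages have $9$, $7$ and $6$
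units, and $W_2=4$, $W_3=6$. A bidder who holds four units makes a request for
nine infeasible. He leaves exactly enough for bidder~2 to get seven units and
bidder~3 to get one.
\end{example}

\subsection{One bidder receives everything}

\begin{theorem}\label{thm:ordinal}
In a market with a ladder, every strategy-proof and efficient rule gives $J$ to
a single bidder at the profile in which each bidder $i$ requests $[T_i,J]$.
\end{theorem}

\begin{proof}
\emph{Step 1: the candidate.} Let each bidder $i$ request $[B_i]$. By
efficiency some bidder $d$ obtains $B_d$. By Lemma~\ref{lem:menu} he still does
so if he requests $[B_d,J]$. The others then have rank $0$ by (L1), so
efficiency gives him $J$. Lemma~\ref{lem:menu} now yields
\begin{equation}\label{eq:star}
d\text{ obtains }J\text{ with the request }[J]\text{ when every }i\ne d\text{ requests }[B_i].
\end{equation}

From now on $d$ requests $[J]$. Call a profile of the other bidders
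\emph{blocking} if $d$ does not obtain $J$, that is, if $d$ has rank $0$. A
profile is blocking as soon as another bidder has a non-empty package. We will
show that $([T_i,J])_{i\ne d}$ is not blocking. By Lemma~\ref{lem:menu},
bidder $d$ then also obtains $J$ against it with the request $[T_d,J]$, as
claimed. So suppose that this profile is blocking.

\medskip
\emph{Step 2: the profile $([T_i])_{i\ne d}$ is blocking.} Consider a blocking
profile in which every $i\ne d$ requests $[T_i]$ or $[T_i,J]$, with at least
one request of the second kind. Some bidder $i$ of the second kind obtains
$T_i$, since otherwise giving everybody his small package would contradict
efficiency. If he switches to $[T_i]$, he still obtains $T_i$, so the profile
remains blocking. We repeat this until no request of the second kind is left.

\medskip
\emph{Step 3: from small to big packages.} For $0\le k\le n$ let $D^k$ be the
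profile in which each $i\ne d$ requests $[B_i]$ if $i\le k$ and $[T_i]$ if
$i>k$. By Step~2, $D^0$ is blocking. We prove that $D^y$ is blocking whenever
$D^{y-1}$ is. Then $D^n$ is blocking, which contradicts \eqref{eq:star}.

For $y=d$ the two profiles coincide, so let $y\ne d$. Call a bidder other than
$d$ \emph{earlier} if his index is below $y$ and \emph{later} if it is above
$y$. At $D^{y-1}$ bidder $d$ has rank $0$, and by (L1) at most one earlier
bidder has positive rank. By (L3) his big package, if there is such a bidder,
is compatible with $T_y,\dots,T_n$. Hence efficiency forces $y$ to obtain
$T_y$.

Let $y$ switch to the request $Y=[T_y,B_y]$. He still obtains $T_y$, so $d$
still has rank $0$. If $y$ obtains $B_y$, then he also obtains it with the
request $[B_y]$, and $D^y$ is blocking. Otherwise some earlier bidder $e$
obtains $B_e$. Indeed, if none did, then giving $B_y$ to $y$ and the small
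packages to the later bidders would contradict efficiency.

In the rest of the proof only $y$ and $e$ change their requests, and we write a
profile as the pair (request of $y$, request of $e$). By (L3) the following two
allocations are feasible.
\begin{center}
\begin{tabular}{c|c|c|c|c}
 & bidder $y$ & bidder $e$ & each later bidder $j$ & all others\\ \hline
$\alpha$ & $B_y$ & $W_y$ & $T_j$ & $\emptyset$\\ \hline
$\beta$ & $\emptyset$ & $B_e$ & $T_j$ & $\emptyset$
\end{tabular}
\end{center}
Both give the later bidders their highest possible rank. The last column
consists of $d$ and the earlier bidders other than $e$. By (L1) and (L2), all
of them have rank $0$ whenever $y$ obtains $B_y$ or $e$ obtains $W_y$. Put
$E=[W_y,B_e]$.
\begin{enumerate}
\item At $(Y,[B_e])$ bidder $e$ obtains $B_e$, by his choice. Hence he obtains
$W_y$.
\item At $(Y,[W_y])$ bidder $e$ obtains $W_y$, by item~1 and
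Lemma~\ref{lem:menu}. So $y$ obtains $B_y$, or else $\alpha$ would contradict
efficiency.
\item At $([B_y],[W_y])$ bidder $y$ obtains $B_y$, by item~2 and
Lemma~\ref{lem:menu}. So $e$ obtains $W_y$, or else $\alpha$ would contradict
efficiency.
\item At $([B_y],E)$ bidder $y$ does not obtain $B_y$. If he did, then by
Lemma~\ref{lem:menu} he would obtain $B_y$ at $(Y,E)$. But $e$ obtains $B_e$ at
$(Y,E)$, by item~1 and Lemma~\ref{lem:menu}, and the two packages conflict.
\item At $([B_y],E)$ bidder $e$ obtains $W_y$, by item~3 and
Lemma~\ref{lem:menu}, and $y$ has rank $0$ by item~4. So $e$ obtains $B_e$, or
else $\beta$ would contradict efficiency.
\end{enumerate}
By item~5 and Lemma~\ref{lem:menu}, bidder $e$ obtains $B_e$ at
$([B_y],[B_e])$. This is the profile $D^y$, which is therefore blocking.
\end{proof}

\section{Randomized mechanisms for value bidders}\label{sec:main}

Theorem~\ref{thm:ordinal} does not apply to a mechanism directly. The mechanism
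may react to arbitrarily small differences in values, and it may deter a
misreport by a price that the bidder cannot pay. However, there are only
finitely many rules. On a fine grid of values a bidder can therefore almost
always face the same rule with lower bids, at which every price is affordable.

Fix $\epsilon>0$ and a positive integer $N$, and put
$\delta=\epsilon/(2N+2)$. For a \emph{level} $x\in\{1,\dots,N\}$ and a request
$r$ define the valuation
\[
v^{x,r}(S)=\begin{cases}
0&\text{if $S$ has rank $0$ under $r$,}\\
1+\delta(2x+k)&\text{if $S$ has rank $k\in\{1,2\}$ under $r$.}
\end{cases}
\]
This is an XOR bid on at most two nested packages, and its positive values lie
in $[1,1+\epsilon]$. Every positive value at level $x$ exceeds every value at a
lower level.

Given a deterministic mechanism and a vector $x\in\{1,\dots,N\}^n$, let $g_x$
be the rule that maps $(r_1,\dots,r_n)$ to the allocation chosen at
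$(v^{x_1,r_1},\dots,v^{x_n,r_n})$. Let $C$ be the number of all rules in the
market. It is finite and does not depend on $N$.

\begin{lemma}\label{lem:grid}
If the mechanism is truthful and Pareto-optimal, then every $g_x$ is efficient,
and $g_x$ is strategy-proof for all but a fraction of at most $nC/N$ of the
vectors $x$.
\end{lemma}

\begin{proof}
At a fixed level, value increases strictly with rank. An allocation that raises
one rank and lowers none is therefore a Pareto improvement if the payments are
kept. So $g_x$ is efficient.

Call $x$ \emph{new for $i$} if $g_x\ne g_{x'}$ for every $x'$ that arises from
$x$ by lowering the $i$th coordinate. For fixed $x_{-i}$ the vectors that are
new for $i$ have pairwise different rules, so there are at most $C$ of them.
Hence a fraction of at most $nC/N$ of all vectors is new for some bidder.

Let $x$ be new for nobody. Suppose that under $g_x$ a bidder $i$ with request
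$r_i$ gets a package $S$ of higher rank by submitting $r_i'$. Choose $x'$ with
$x_i'<x_i$, $x'_{-i}=x_{-i}$ and $g_{x'}=g_x$. A bidder with valuation
$v^{x_i,r_i}$ then receives $S$ by reporting $v^{x_i',r_i'}$. Since $S$ has
positive rank under $r_i$, he pays at most
$v^{x_i',r_i'}(S)<v^{x_i,r_i}(S)$. His utility rises, which contradicts
truthfulness.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge2$, and let the market have $m\ge n(n+1)$ identical units or
$m\ge2n-1$ distinct items. For every universally truthful and ex post
Pareto-optimal mechanism and every $\epsilon>0$ there is a profile $v$ with
$\OPT(v)\ge n$ at which the expected revenue is at most $(1+\epsilon)^2$. This
holds even if the valuations are restricted to XOR bids on at most two nested
packages with values in $[1,1+\epsilon]$. For general valuations the best
revenue ratio of such mechanisms is exactly $1/n$.
\end{theorem}

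\begin{proof}
Take a ladder from Lemma~\ref{lem:ladder} and choose $N\ge n^2C/\epsilon$. For
each vector $x$ let $v(x)$ be the profile in which bidder $i$ has level $x_i$
and request $[T_i,J]$. The small packages are compatible, so
$\OPT(v(x))\ge n$.

Consider a deterministic truthful and Pareto-optimal mechanism. If $g_x$ is
strategy-proof, then by Theorem~\ref{thm:ordinal} one bidder receives
everything at $v(x)$, and the revenue is at most $1+\epsilon$. For any other
$x$ the revenue is at most $n(1+\epsilon)$. By Lemma~\ref{lem:grid} the average
revenue over all $x$ is at most
\[
(1+\epsilon)\Bigl(1+\frac{n^2C}{N}\Bigr)\le(1+\epsilon)^2 .
\]
The profiles $v(x)$ do not depend on the mechanism, so the same bound holds for
the average expected revenue of any distribution over such mechanisms. Some
$v(x)$ is at or below this average. We have used only the valuations $v^{x,r}$.
Letting $\epsilon$ tend to $0$ bounds the revenue ratio by $1/n$, and
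Theorem~\ref{thm:lex} attains this value.
\end{proof}

The same argument bounds the total value of the winners, so the theorem also
holds for welfare. It extends to smaller supplies as follows.

\begin{corollary}\label{cor:all}
Let $n,m\ge2$, and let $\rho$ be the best revenue ratio of universally truthful
and ex post Pareto-optimal mechanisms. Then
\[
\frac1{\min\{n,m\}}\le\rho\le\frac1{\min\{n,k\}},
\]
where $k=\lceil m/2\rceil$ in a combinatorial market, and $k$ is the largest
integer with $k(k+1)\le m$ in a multi-unit market.
\end{corollary}

\begin{proof}
The first inequality is Theorem~\ref{thm:lex}. The second is trivial for $k=1$.
Otherwise give the zero valuation to all but $\min\{n,k\}$ bidders. Bidders with
the zero valuation pay at most $0$ and lose nothing if their packages are taken
away. The mechanism induced on the remaining bidders is thus truthful and
Pareto-optimal for every outcome of the random choices, and its revenue is no
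smaller. Theorem~\ref{thm:main} applies to it.
\end{proof}

\section{A deterministic mechanism that sells all units}\label{sec:lots}

We now consider a multi-unit market with $n\ge3$. If all valuations are
strictly increasing, then it suffices for Pareto-optimality to allocate all
units at the reported values. We will sell lots to the bidders
$I'=\{1,\dots,n-1\}$ and give the remainder to bidder $n$.

The difficulty is that bidder $n$ must receive everything when his value for
$m$ units is very high, while he must have no other influence on the size of
the remainder. All lot sales therefore have to stop at the same threshold, and
no buyer of a lot may gain by moving this threshold.

\subsection{The lot auction}

Let $L=\lfloor\log_2(n-1)\rfloor$. The lot sizes are $s_0=m$ and
$s_\ell=\lfloor m/(2^\ell L)\rfloor$ for $1\le\ell\le L$. From the reports we
form the scores
\[
\sigma_j(\ell)=\bigl(2^\ell v_j(s_\ell),\,j\bigr),\qquad
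\varphi_j(\ell)=\max_{0\le h\le\ell}\sigma_j(h).
\]
For $j\in I'$ define
\begin{align*}
\theta&=\max_{1\le\ell\le L}\ \bigl(\text{the $2^\ell$th largest of }\varphi_k(\ell),\ k\in I'\bigr),\\
\pi_j&=\max_{1\le\ell\le L}\ \bigl(\text{the $(2^\ell-1)$th largest of }\varphi_k(\ell),\ k\in I'\setminus\{j\}\bigr),\\
\gamma_j&=\max_{k\in I'\setminus\{j\}}\sigma_k(0).
\end{align*}
Let $\ell_j$ be the largest index that attains the maximum in $\pi_j$. Among
the $2^\ell$ largest scores at index $\ell$, at least $2^\ell-1$ belong to
bidders other than $j$. Conversely, at index $\ell_j$ there are $2^{\ell_j}-1$
other bidders whose scores are at least $\pi_j$. Hence
\begin{equation}\label{eq:sandwich}
\min\{\pi_j,\varphi_j(\ell_j)\}\le\theta\le\pi_j .
\end{equation}

\begin{definition}[Lot auction]
A bidder $j\in I'$ \emph{qualifies}
\begin{enumerate}
\item for lot $0$ if $\sigma_j(0)>\max\{\pi_j,\gamma_j\}$;
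\item for lot $\ell\in\{1,\dots,\ell_j\}$ if $\sigma_j(\ell)>\pi_j\ge\gamma_j$.
\end{enumerate}
He wins the lot with the smallest index $\ell$ for which he qualifies, receives
$s_\ell$ units and pays his reported value for them. If he qualifies for no
lot, he receives and pays nothing.
\end{definition}

Several bidders may win lots with the same index. For the analysis put
\[
\tau=\max\Bigl\{\theta,\ \max_{j\in I'}\sigma_j(0)\Bigr\},
\]
and let $t$ be the first coordinate of $\tau$. Put $N_0=\emptyset$ and
$N_\ell=\{j\in I':\varphi_j(\ell)>\theta\}$ for $1\le\ell\le L$. These sets
increase with $\ell$, and $|N_\ell|\le2^\ell-1$.

\begin{lemma}\label{lem:feasible}
A bidder $j$ who qualifies for a lot $\ell\ge1$ has $\pi_j=\theta$ and lies in
$N_\ell$. If he wins such a lot, then $\tau=\theta$. A bidder $j$ who wins lot
$0$ has $\sigma_j(0)=\tau>\theta$. The auction allocates at most $m$ units.
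\end{lemma}

\begin{proof}
If $j$ qualifies for $\ell\ge1$, then
$\varphi_j(\ell_j)\ge\sigma_j(\ell)>\pi_j$. By \eqref{eq:sandwich} we get
$\pi_j=\theta$, and so $j\in N_\ell$. If he wins this lot, he does not qualify
for lot $0$. Together with $\gamma_j\le\pi_j$ this gives $\sigma_k(0)\le\theta$
for all $k\in I'$, that is, $\tau=\theta$. If $j$ wins lot $0$, then
$\sigma_j(0)$ exceeds $\gamma_j$ and $\pi_j\ge\theta$, so
$\sigma_j(0)=\tau>\theta$.

It follows that a winner of lot $0$ is the only winner. If there is none, the
auction allocates at most $\sum_{\ell=1}^L|N_\ell|s_\ell\le m$ units.
\end{proof}

\begin{lemma}\label{lem:revenue}
The revenue of the lot auction is at least $t/2$.
\end{lemma}

\begin{proof}
Suppose first that $\tau>\theta$, say $\tau=\sigma_j(0)$. Then
$\varphi_j(\ell_j)>\theta$, so \eqref{eq:sandwich} gives $\pi_j=\theta$. Bidder
$j$ wins lot $0$ and pays $t$.

Now let $\tau=\theta$, and let the index $h$ attain the maximum in $\theta$.
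Then $|N_h|=2^h-1$, and $\theta=\varphi_z(h)$ for a bidder $z\notin N_h$. Let
$\ell\ge1$ be the smallest index with $|N_\ell|=2^\ell-1$, so that $\ell\le h$,
and take any $j\in N_\ell$. For every $1\le q\le L$ we have
$|N_q\setminus\{j\}|\le2^q-2$. This follows from the choice of $\ell$ if
$q<\ell$, and from $j\in N_q$ otherwise. So every term in the maximum that
defines $\pi_j$ is at most $\theta$. The term with index $h$ equals
$\varphi_z(h)=\theta$. Hence $\pi_j=\theta$ and $\ell_j\ge h\ge\ell$.

Since $\tau=\theta$, we also have $\gamma_j\le\theta$ and
$\sigma_j(0)\le\theta<\varphi_j(\ell)$. Thus $j$ wins a lot $q$ with
$1\le q\le\ell$, and $\sigma_j(q)>\theta$ shows that he pays at least
$t/2^q\ge t/2^\ell$. The $2^\ell-1$ members of $N_\ell$ together pay at least
$t/2$.
\end{proof}

\begin{lemma}\label{lem:opt}
Every allocation $(a_j)_{j\in I'}$ has total value at most $(4L+2)t$.
\end{lemma}

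\begin{proof}
For $0\le\ell\le L$ and $j\in I'\setminus N_\ell$ we have
$v_j(s_\ell)\le t/2^\ell$. For each bidder $j$ let $\ell$ be the largest index
with $a_j\le s_\ell$. We distinguish three groups of bidders.
\begin{enumerate}
\item $j\notin N_\ell$ and $\ell<L$. The integer $a_j$ exceeds $s_{\ell+1}$, so
$a_j>m/(2^{\ell+1}L)$ and $v_j(a_j)\le t/2^\ell\le2Lt\,a_j/m$. This group
contributes at most $2Lt$.
\item $j\notin N_\ell$ and $\ell=L$. There are fewer than $2^{L+1}$ such
bidders, each with value at most $t/2^L$. They contribute at most $2t$.
\item $j\in N_\ell$. Let $h$ be the first index with $j\in N_h$, so
$1\le h\le\ell$. Then $v_j(a_j)\le v_j(s_{h-1})\le t/2^{h-1}$. Each $h$ occurs
for fewer than $2^h$ bidders, so this group contributes at most $2Lt$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Selling the remainder}

\begin{definition}[Lot auction with a residual bidder]
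Run the lot auction on $I'$ with every $\gamma_j$ replaced by
$\max\{\gamma_j,\sigma_n(0)\}$. Give all remaining units to bidder $n$, and
charge him his reported value for them.
\end{definition}

\begin{theorem}\label{thm:lots}
In a multi-unit market with $n\ge3$ bidders, the lot auction with a residual
bidder is truthful, allocates all units, and has revenue ratio at least
$1/(8L+6)$, where $L=\lfloor\log_2(n-1)\rfloor$. Its outcome is Pareto-optimal
at every profile of strictly increasing valuations.
\end{theorem}

\begin{proof}
The score $\tau$ does not depend on bidder $n$ and differs from $\sigma_n(0)$.
Raising $\gamma_j$ can only remove qualifications. By Lemma~\ref{lem:feasible}
there are two cases.
\begin{enumerate}
\item $\sigma_n(0)<\tau$. A winner $j$ of a lot $\ell\ge1$ in the original lot
auction has $\pi_j=\tau$, and a winner of lot $0$ has $\sigma_j(0)=\tau$. So
all winners keep their lots, and the outcome for $I'$ is that of the original
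auction.
\item $\sigma_n(0)>\tau$. Nobody in $I'$ qualifies for lot $0$. Qualifying for
another lot would require $\theta=\pi_j\ge\sigma_n(0)$, which is false. So
bidder $n$ receives all units.
\end{enumerate}
In both cases the allocation is feasible and uses all units.

Consider a bidder $j\in I'$. His report affects none of $\pi_j$, $\ell_j$,
$\gamma_j$ and $\sigma_n(0)$. If a misreport wins lot $\ell$ at a price he can
pay, then his true value for $s_\ell$ units is at least the reported one. He
therefore qualifies for lot $\ell$ when truthful and receives at least $s_\ell$
units.

Bidder $n$ receives the same number of units for all reports that lead to the
first case, and $m$ units in the second. He can move from the first case to the
second only by overstating $v_n(m)$, and then he pays more than his value.
Hence the mechanism is truthful.

In the first case $v_n(m)\le t$, and the revenue is at least $t/2$ by
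Lemma~\ref{lem:revenue}. In the second case the revenue is $v_n(m)\ge t$. So it
is always at least $\frac12\max\{t,v_n(m)\}$. By Lemma~\ref{lem:opt},
\[
\OPT(v)\le(4L+2)t+v_n(m)\le(4L+3)\max\{t,v_n(m)\},
\]
which gives the ratio.

Finally, let all valuations be strictly increasing. A Pareto improvement must
give each bidder at least as many units as before. All units are allocated, so
it has the same allocation. No payment can be raised, and so there is no
improvement.
\end{proof}

We have $8L+6<n$ for all $n\ge47$, so Theorem~\ref{thm:lots} contradicts
Theorem~8 of \citet{FB}. Their proof rests on their Lemma~7, by which the
highest bidder for all units must receive them, and the proof of that lemma
appeals to anonymity. Our residual bidder is treated differently from the
others, but the counterexample does not depend on this. The lot auction alone
is a truthful mechanism for the bidders $I'$ that uses their names only to
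break ties. By Lemmas~\ref{lem:revenue} and~\ref{lem:opt} its ratio is at least
$1/(8L+4)$.

\section{Conclusions}\label{sec:concl}

With at least $n(n+1)$ identical units or $2n-1$ distinct items, the greedy
approach of Fadaei and Bichler has the best revenue ratio among all truthful
and Pareto-optimal mechanisms and all lotteries over them. A second package per
bidder is enough to bring this ratio from $1$ down to $1/n$. For identical
units the ratio improves to $\Omega(1/\log n)$ if Pareto-optimality is required
only at strictly increasing valuations.

Three questions remain. For identical units with $m<n(n+1)$,
Corollary~\ref{cor:all} leaves a gap between $1/\min\{n,m\}$ and roughly
$1/\sqrt m$. We do not know whether a deterministic truthful mechanism that
always sells all units can have a constant ratio. Finally, our impossibility
result does not cover mechanisms that are truthful only in expectation.

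\end{document}
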